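# Resonances of a chaotic cavity with an atypical Wigner time-delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chaotic cavity with $N\to\infty$ ideal channels, in the circular ensemble model with orthogonal or unitary symmetry. We obtain the macroscopic density of resonances conditioned on the proper time-delays at one energy, when their rescaled limiting law has compact support in $(0,\infty)$ with at least three points. For the Coulomb gas densities of Texier and Majumdar, the cloud of resonances is incompressible: only its edge moves, along an explicit curve. The edge forms a cusp exactly where their metastable branch ends. A short Wigner time-delay pushes of order $N$ resonances inside the Weisskopf gap. A long one leaves the cloud unchanged and produces a single narrow resonance close to the observation energy.

---

An open chaotic cavity with $N$ channels has two families of characteristic times. The proper time-delays $\tau_1,\dots,\tau_N$ are the eigenvalues of $Q=-iS^\dagger\partial_ES$, where $S(E)$ is the scattering matrix at a real energy. The lifetimes come from the poles $\mathcal E_k=E_k-i\Gamma_k/2$ of $S$, called resonances. Random matrix theory describes each family in detail (see the review [1]). We set $\hbar$ and the Heisenberg time equal to one.

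Brouwer, Frahm and Beenakker [2] showed that the rates $\gamma_a=1/\tau_a$ have the density

$$P(\gamma)\propto\prod_{a<b}|\gamma_a-\gamma_b|^\beta\prod_a\gamma_a^{\beta N/2}e^{-\beta\gamma_a/2}.\tag{1}$$

Texier and Majumdar [3] used this Coulomb gas to study $\hat s=\operatorname{Tr}Q$, which is $N$ times the Wigner time-delay. Under the constraint $\hat s=s$, they found for the charges $x_a=\gamma_a/N$ the saddle point density

$$\rho_*(x;s)=\frac{x+\mu/v}{2\pi x^2}\sqrt{2\theta vx-x^2-v^2}.\tag{2}$$

With $2\theta=u+1/u$ in their notation, the parameters are

$$v=\frac{3\theta-1}{\theta^2-1},\qquad \mu=\frac{(3-\theta)(3\theta-1)}{(\theta^2-1)^2},\qquad s=\frac{(\theta-1)(1+8\theta-\theta^2)}{4(3\theta-1)}.\tag{3}$$

Here $1<\theta\le\theta_c\approx4.405$, the real root of $\Pi(\theta)=5-9\theta+15\theta^2-3\theta^3$, and $s$ increases with $\theta$. The typical value $s=1$ corresponds to $\theta=3$ and to the Marčenko–Pastur (MP) law. For $s>1$ the gas freezes and one charge splits off, which Ref. [3] interprets as a narrow resonance. The solution (2) persists as a metastable branch up to $s_c\approx1.173$. Later work treated further statistics of $Q$ [4,5] and non-ideal contacts [6].

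The resonances, for large $N$, form a cloud of density proportional to $\Gamma^{-2}$ above the Weisskopf width $\Gamma_W=N$ [7,8]. For truncated unitary matrices ($\beta=2$) they are a planar Coulomb gas [9]. Its large deviations are known [10], and its response to a point charge was studied recently [11]. Energy averages of a complex time-delay are known to count resonances [12]. To our knowledge, the resonances have not been described conditionally on the time-delays.

In this Letter we ask where the resonances lie along the stable, metastable and frozen branches of Ref. [3]. We use the model of Ref. [13]. Let $U$ belong to the circular ensemble of size $N+M$, with $\beta=1$ or $2$, and let

$$S(E)=U_{11}+U_{12}\,(e^{-iE/M}-U_{22})^{-1}U_{21},\tag{4}$$

where $U_{11}$ is $N\times N$. The matrix $Q$ is taken at $E=0$. The numbers $e^{-i\mathcal E_k/M}$, with $|E_k|\le\pi M$, are the eigenvalues of $U_{22}$. We rescale the resonances as

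$$z_k=\frac MN\tan\frac{\mathcal E_k}{2M}\simeq\frac{\mathcal E_k}{2N},\qquad\text{so that}\quad \Gamma_k/\Gamma_W\simeq-4\operatorname{Im}z_k .\tag{5}$$

As in (1), the limit $M\to\infty$ precedes $N\to\infty$. Precisely, all limits hold in probability along any sequence with $M\ge M_0(N)$. In Theorem 1, $M_0=N^{20}$ suffices. In Theorem 3, $M_0$ may be larger and depend on $s$.

For a probability measure $\rho$ with compact support in $(0,\infty)$, put

$$G(\omega)=\int\frac{\rho(dx)}{\omega-x},\qquad\Lambda(\omega)=2\omega-\omega^2+\omega^2G(\omega).\tag{6}$$

We will see that for real $\lambda$ the equation $\Lambda(\omega)=\lambda$ has at most one root with $\operatorname{Im}\omega>0$. On the set $\mathcal I$ where it has one, define positive functions $\Xi$ and $\eta$ by

$$\Xi(\lambda)+i\eta(\lambda)=2i\Big(\frac1{\omega(\lambda)}-\frac1\lambda\Big).\tag{7}$$

**Theorem 1.** *Let $\rho$ have compact support in $(0,\infty)$, containing at least three points. Condition on values of $x_a=1/(N\tau_a)$ such that $N^{-1}\sum_a\delta_{x_a}\to\rho$ weakly and $N^{-1}\sum_ax_a$ stays bounded. Then for every continuous compactly supported $\phi$ on $\mathbb C$,*

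$$\frac1N\sum_k\phi(z_k)\longrightarrow\int\phi\,d\nu_\rho:=\frac1{4\pi}\int_{\mathcal I}d\lambda\int_{-\Xi(\lambda)}^{\Xi(\lambda)}d\xi\;\phi\Big(\frac1{\xi+i\eta(\lambda)}\Big).\tag{8}$$

**Theorem 2.** *For $\rho=\rho_*(\cdot\,;s)$ with $0<s\le s_c$, the measure $\nu_\rho$ has density $1/[4\pi(\operatorname{Im}z)^2]$ on*

$$\Omega_s=\Big\{\frac{\lambda+\mu}{t+i}:\ \lambda>\lambda_0,\ t\in\mathbb R,\ |t|<2\Big(1-\frac{\lambda_1}\lambda\Big)\sqrt{\lambda-\lambda_0}\Big\}\tag{9}$$

*and vanishes elsewhere. Here $\lambda_0=4/(\theta+1)^2$ and $\lambda_1=-\mu(\theta+1)/2$. The edge crosses the imaginary axis at $\Gamma=4\Gamma_W/(\theta-1)^2$. It is smooth for $s<s_c$, and has a cusp at that point for $s=s_c$.*

**Theorem 3.** *(a) Fix $0<s<1$ and condition on $\hat s\le s$. Then (8) holds with $\rho=\rho_*(\cdot\,;s)$.*

*(b) Fix $s>1$ and condition on $\hat s\ge s$. Then (8) holds with the MP law. Moreover, with probability tending to one, exactly one resonance satisfies $|z_k|<N^{-2/3}$, and for it $(\hat s-1)\,\mathcal E_k\to-2i$.*

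In the variable $w=1/z$, the measure (8) is uniform along horizontal chords. Hall and Ho [14] found this structure in another problem, the sum of a self-adjoint operator and an imaginary semicircular one, and their result is the closest to Theorem 1 in form. For $\beta=2$, incompressibility can be anticipated because $\hat s$ is a harmonic linear statistic of the gas of Ref. [9]. Our proof does not use the joint density of the resonances, which is why it also covers $\beta=1$.

Below, $c$ and $C$ denote positive constants independent of $N$ and $M$, and "w.h.p." means with probability tending to one.

*Reduction to an $N\times N$ matrix.–* Put $n=N/M$, $A=U_{22}$ and $\mathcal H=i(1+A)(1-A)^{-1}$. The eigenvalues of $n\mathcal H$ are $w_k=1/z_k$. With $\Psi=(1-A)^{-1}U_{21}$, unitarity gives $MQ=\Psi^\dagger\Psi$ and $(\mathcal H-\mathcal H^\dagger)/2i=\Psi\Psi^\dagger$. Hence

$$\frac1N\sum_k\operatorname{Im}w_k=\hat s,\qquad0\le\operatorname{Im}w_k\le\max_a\frac1{x_a}.\tag{10}$$

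The Cayley transform $L=i(1+U)(1-U)^{-1}$ is real symmetric or Hermitian. Its density is proportional to $|\det(L+i)|^{-2\kappa}$, with $\kappa=1+\beta(M+N-1)/2$ [15]. Since $(L+i)^{-1}=(1-U)/2i$, block inversion gives

$$\mathcal H=L_{22}-L_{21}(L_{11}+i)^{-1}L_{12}.$$

Set $V=L_{21}(1+L_{11}^2)^{-1/2}$ and $B=1+VV^\dagger$, and define $Y$ by $L_{22}-VL_{11}V^\dagger=B^{1/2}YB^{1/2}$. Then

$$\mathcal H+i=B^{1/2}(Y+i)B^{1/2},\qquad\det(L+i)=\det(L_{11}+i)\,\det B\,\det(Y+i).$$

The Jacobian is a function of $L_{11}$ times $(\det B)^{1+\beta(M-1)/2}$. Thus **$V$ and $Y$ are independent**, with densities proportional to $(\det B)^{-1-\beta(M+2N-1)/2}$ and $\det(1+Y^2)^{-\kappa}$.

The eigenvalues of $V^\dagger V$ are $M/\gamma_a$. The rates therefore have the density (1) with $e^{-\beta\gamma/2}$ replaced by $(1+\gamma/M)^{-1-\beta(M+2N-1)/2}$. At fixed $N$, this law tends to (1) in total variation.

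Let $X=\operatorname{diag}(x_a)$, and let $y=\operatorname{diag}(y_l)$ contain the eigenvalues of $nY$. In the eigenbasis of $Y$ we have $nVV^\dagger=OX^{-1}O^\dagger$, where $O$ is a Haar isometry independent of $X$ and $y$. Realise it as $O=W(W^\dagger W)^{-1/2}$. The rows $g_l^\dagger$ of $W$ are independent centred Gaussian vectors, real or complex, of covariance $1/N$. Define

$$f_l=\frac{y_l}{1-zy_l},\qquad K(z)=\sum_lf_l\,g_lg_l^\dagger,\qquad\tilde K=(1+inz)\,\Sigma^{-1/2}K\Sigma^{-1/2},$$

where $\Sigma=nW^\dagger W$. The matrix $\mathcal H$ is similar to $Y+VV^\dagger(Y+i)$, and $(y_l+in)/(1-zy_l)=in+(1+inz)f_l$. Sylvester's determinant identity then gives

$$\det X\,\prod_k(1-zw_k)=\det(1-zy)\,\det\big[X-z(i+\tilde K(z))\big].\tag{11}$$

Let $\mathcal U_N(z)$ be $1/N$ times the logarithm of the modulus of (11). Then $\Delta\mathcal U_N/2\pi=N^{-1}\sum_k\delta_{z_k}$.

We will also use the standard consequence of Bernstein's inequality on a net of the unit sphere,

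$$\mathbb E\Big\|\sum_lc_l\Big(g_lg_l^\dagger-\frac1N\Big)\Big\|\le C\Big[\Big(\frac1N\sum_l|c_l|^2\Big)^{1/2}+\max_l|c_l|\Big].\tag{12}$$

In particular $\mathbb E\|\Sigma-1\|\le C\sqrt n$.

*Auxiliary Coulomb gas.–* The $y_l$ have density proportional to $\prod|y_l-y_{l'}|^\beta\prod(n^2+y_l^2)^{-\kappa}$. We claim that their moments $m_k=N^{-1}\sum_ly_l^k$ satisfy

$$m_1\to0,\qquad m_k\to\int_{-1}^1y^k\sigma(dy)\quad(k\ge2),\qquad\sigma(dy)=\frac{\sqrt{1-y^2}}{\pi y^2}\,dy.\tag{13}$$

Let $F$ be a monomial in $m_1,m_2,\dots$, where $m_k$ has weight $k$. Integrate by parts with the vector field $(n^2+y_l^2)y_l^{k-1}$. This is legitimate for large $N$, because the density decays as $|y_l|^{-\beta N-2}$. Using $2\kappa-\beta M=\beta N+O(1)$ and $m_0=1/n$, we find that

$$\mathbb E\Big[F\Big(m_k-\frac12\sum_{j=1}^{k-1}m_jm_{k-j}-\frac12\delta_{k,2}\Big)\Big]$$

is a combination, with coefficients $O(1/N)$, of expectations of monomials whose weight is at most that of $Fm_k$.

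Order the monomials of bounded weight by weight, and then by decreasing number of factors. Their expectations solve a finite linear system which is an $O(1/N)$ perturbation of a unitriangular one. The solution of the limiting system factorises, so each $m_k$ converges in $L^2$ to a constant. The series $m(\zeta)=\sum_{k\ge1}\zeta^{k-1}\lim m_k$ solves $2m=\zeta(1+m^2)$. Therefore

$$m(\zeta)=\frac{1-\sqrt{1-\zeta^2}}\zeta=\int\big[(y^{-1}-\zeta)^{-1}-y\big]\sigma(dy),\tag{14}$$

which proves (13).

From now on we condition on the $y_l$ and treat them as deterministic numbers obeying (13). Then $N^{-1}\sum y_l^2\delta_{y_l}\to y^2\sigma$ weakly, and $\max|y_l|=N^{o(1)}$. Locally uniformly in $z\notin\mathbb R$,

$$|f_l|\le C,\qquad\sum_l|f_l|^2\le CN,\qquad\frac1N\sum_lf_l\to m(z),\qquad\mathbb E\|K(z)\|\le C.$$

*Self-consistent equation.–* Fix $z\notin\mathbb R$, and put $w=1/z$ and $T=i-wX+K(z)$. We use the quaternionic form of Hermitisation [16]. For $a\in\mathbb C$ and $r\in\mathbb R$, identify $a+r\mathbf j$ with $\begin{pmatrix}a&r\\-r&\bar a\end{pmatrix}$. Let $\mathbb H^3$ be the set of these quaternions with height $r>0$. The integral (14) extends $m$ to a bijection from $\mathbb H^3$ onto $\mathbb H^3\cap\{|p|<1\}$. Its inverse is $2p(1+p^2)^{-1}$, and it commutes with rotations about the real axis.

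For $\epsilon\ge0$, consider the equation in $\mathbb H^3$

$$p=\Phi_\epsilon(p):=m(\zeta),\qquad\zeta=z-\int\rho(dx)\,(i+\epsilon\mathbf j+p-wx)^{-1}.\tag{15}$$

We study it by a contraction argument in the spirit of Ref. [17]. The quantity $\delta(p,p')=|p-p'|^2/[r(p)r(p')]$ is an increasing function of the hyperbolic distance. By Cauchy–Schwarz, a map $p\mapsto a_0+\int(a-p)^{-1}d\chi(a)$, with $a_0\in\mathbb C$ and $\chi$ a positive measure on $\mathbb C$, does not increase $\delta$. For $p\ne p'$, equality requires $|a-p|/|a-p'|$ to be constant on the support of $\chi$.

Both maps in (15) are of this type, since the real subtraction in (14) affects neither differences nor heights. Adding $\epsilon\mathbf j$ strictly decreases $\delta$. So for $\epsilon>0$, each of $\Phi_\epsilon$ and $\Phi_\epsilon^2$ has at most one fixed point.

We now show that such a point $p_\epsilon$ exists and describes $T$. Write

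$$\mathbf T=\begin{pmatrix}T&\epsilon\\-\epsilon&T^\dagger\end{pmatrix}=\mathbf D+\sum_l\mathbf g_lf_l\mathbf g_l^\dagger,\qquad\mathbf D=i+\epsilon\mathbf j-wX,\qquad\mathbf g_l=1_2\otimes g_l.$$

Let $\mathbf R=\mathbf T^{-1}$, and let $\mathbf R_l$ be the same inverse with the $l$th term removed. Both have norm at most $1/\epsilon$. Let $q$ be the expected normalised trace of $\mathbf R$, taken block by block. In trace norm $\mathbb E\|T\|_1\le CN$, so $-q$ stays in a compact subset of $\mathbb H^3$. Hence $h_l=(f_l^{-1}+q)^{-1}$ satisfies $|h_l|\le C|f_l|$.

As in Ref. [18], the resolvent identity gives

$$\mathbf R\mathbf g_lf_l=\mathbf R_l\mathbf g_lh_l+\mathbf R\mathbf g_lf_l\,(q-\mathbf g_l^\dagger\mathbf R_l\mathbf g_l)\,h_l .$$

It also gives $\|\mathbf R-\mathbf R_l\|_1\le C|f_l|\,|g_l|^2$. By the Efron–Stein inequality, the normalised block traces of $\mathbf R$ have variance $O(1/N)$. The variance formula for Gaussian quadratic forms then yields $\mathbb E\|q-\mathbf g_l^\dagger\mathbf R_l\mathbf g_l\|^2=O(1/N)$. Thus, in trace norm,

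$$\mathbb E[\mathbf R\mathbf g_lf_l\mathbf g_l^\dagger]=\frac1N\,\mathbb E[\mathbf R]\,h_l+O(|f_l|^2N^{-1/2}).\tag{16}$$

Summing over $l$ gives

$$\mathbb E[\mathbf R]\,(\mathbf D+p_N)=1+O(N^{1/2}),\qquad p_N=\frac1N\sum_lh_l=m(z-q)+o(1).$$

Every limit point of $p_N$ therefore solves (15). It follows that $p_N\to p_\epsilon$ and $z-q\to\zeta_\epsilon$.

The height of $-q$ is $\epsilon N^{-1}\mathbb E\operatorname{Tr}(T^\dagger T+\epsilon^2)^{-1}$. So the empirical law of the singular values of $T$ converges in probability to a law $\mathcal L_z$ that depends only on $\rho$ and $z$. Set

$$\mathcal U_\epsilon(z)=\ln|z|+\lim\frac1N\sum_l\ln|1-zy_l|+\frac12\int\ln(t^2+\epsilon^2)\,\mathcal L_z(dt).$$

The last term is the limit of $(2N)^{-1}\mathbb E\ln\det\mathbf T$, whose gradient is locally bounded uniformly in $N$. To differentiate it, use $\partial_zT=w^2X+\sum f_l^2g_lg_l^\dagger$, Eq. (16), and the identity $[qh_lf_l]_{11}=f_l-[h_l]_{11}$. In the sense of distributions,

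$$\begin{aligned}2\partial_z\mathcal U_\epsilon&=w-[p_\epsilon]_{11}+w^2\!\int\!\rho(dx)\,x\,[(i+\epsilon\mathbf j+p_\epsilon-wx)^{-1}]_{11}\\&=i-w\,[(i+\epsilon\mathbf j+p_\epsilon)\zeta_\epsilon]_{11}.\end{aligned}\tag{17}$$

Finally, suppose that $\Phi_0$ has a fixed point $p_0\in\mathbb H^3$ at $z=z_0$. We claim that it is unique, and that

$$p_\epsilon(z)\to p_0\quad\text{as }(z,\epsilon)\to(z_0,0).\tag{18}$$

Assume that $\delta(\Phi_0p,p_0)=\delta(p,p_0)>0$. Equality in the first map makes the quadratic polynomials $|i+p-wx|^2$ and $|i+p_0-wx|^2$ proportional at three values of $x$. They are then identical, so $|i+p|=|i+p_0|$. Equality in the second map shows in the same way that $\Phi_0p$ is a rotation of $p_0$ about the real axis.

The only point of $\mathbb H^3$ that is a rotation of $p_0$ and lies at the same distance from $-i$ is $p_0$ itself. Equality therefore cannot hold at two consecutive steps. Hence $\Phi_0^2$ maps every closed hyperbolic ball centred at $p_0$ into its interior. The same holds for $\Phi_\epsilon^2$ when $(z,\epsilon)$ is close enough to $(z_0,0)$. By Brouwer's theorem its unique fixed point $p_\epsilon(z)$ lies in the ball, which proves the claim.

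*Small singular values.–* We next remove the regularisation $\epsilon$. The measure $\sigma$ has infinite mass near $0^+$, so there are $4N$ indices with $c\le y_l\le1/(4|z|)$. For these, $c\le\operatorname{Re}f_l\le|f_l|\le C$. Condition on the remaining $g_l$. Then $T=Z+W_0^\dagger F_0W_0$, where $W_0$ is a $4N\times N$ Gaussian matrix, $F_0=\operatorname{diag}(f_l)$, and $Z$ is fixed. For $\beta=1$, $T$ is complex symmetric and the vectors $e$ and $e_0$ below are real.

For a unit vector $e$, put $g=W_0e$ and let $W'$ be the restriction of $W_0$ to $e^\perp$. By counting dimensions, there is a unit vector $e_0$ annihilated by both $W'^\dagger\operatorname{Re}F_0$ and $W'^\dagger\operatorname{Im}F_0$. Along the real line $g+te_0$, the Schur complement $1/(e^\dagger T^{-1}e)$ is quadratic in $t$. Its leading coefficient $e_0^\dagger F_0e_0$ has modulus at least $c$. The coordinate of $g$ along this line has density at most $C\sqrt N$, so

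$$\mathbb P\big(|e^\dagger T^{-1}e|>N^6\big)\le CN^{-5/2}.$$

Polarisation with $O(N^2)$ vectors gives $\|T^{-1}\|\le CN^7$ w.h.p.

For the next singular values we follow Tao and Vu [19]. Let $\sqrt N\le d\le N/2$, and keep the first $N-d$ columns of $T$. To bound from below the distance from column $a$ to the span of the others, delete row $a$, and take for $e$ the $a$th basis vector. The other columns now depend only on $W'$, and their span has codimension at least $d$. Column $a$ is a fixed vector plus $W'^\dagger F_0g$.

The singular values of $W'$ lie in $[1/2,4]$, except with probability $e^{-cN}$. By Anderson's inequality and Gaussian concentration, the squared distance then exceeds $cd/N$, except with probability $Ce^{-cd}$. The sum of the inverse squared distances equals the sum of the inverse squared singular values of the truncated matrix. That sum is thus at most $CN^2/d$. By interlacing, w.h.p. the $2d$th smallest singular value of $T$ exceeds $cd/N$ for all such $d$.

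Together with $\mathbb E\|T\|_1\le CN$, these bounds make the logarithm uniformly integrable in probability. Since $N^7\sqrt n\to0$, we may also replace $\tilde K$ by $K$ in (11). For every $z\notin\mathbb R$, it follows that $\mathcal U_N(z)$ tends in probability to the finite limit $\mathcal U(z)=\lim_{\epsilon\downarrow0}\mathcal U_\epsilon(z)$.

By (12) and Cauchy's formula, $\mathcal U_N$ is bounded above in probability on compact subsets of the upper half-plane. All the $z_k$ lie in the lower half-plane, so $\mathcal U_N(a+ib)\le\mathcal U_N(a+ib')$ for $|b|\le b'$. The bound therefore extends to all compact subsets of $\mathbb C$.

Subharmonic functions that are locally bounded above, and converge in measure to a finite limit, converge in $L^1_{\rm loc}$ [20]. Consequently $N^{-1}\sum\delta_{z_k}$ converges vaguely on $\mathbb C$, in probability, to $\nu=\Delta\mathcal U/2\pi$. This measure depends only on $\rho$.

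*Solution inside the cloud.–* We invert $\Lambda$ by adapting an argument of Biane [21]. Write

$$\Lambda(\omega)=\int x\,d\rho+3\omega-\omega^2+\int\frac{x^2d\rho}{\omega-x},\qquad J(\omega)=2\operatorname{Re}\omega+\int\frac{x^2d\rho}{|\omega-x|^2}.$$

Then $\operatorname{Im}\Lambda=(3-J)\operatorname{Im}\omega$. Let $\mathcal D=\{\operatorname{Im}\omega>0,\ J<3\}$. By Fatou's lemma, $J\le3$ on $\overline{\mathcal D}$. There the difference quotient of $\Lambda$ is locally bounded, and for $\omega\ne\omega'$

$$\operatorname{Re}\frac{\Lambda(\omega)-\Lambda(\omega')}{\omega-\omega'}=3-\frac{J(\omega)+J(\omega')}2+\frac12\int\Big|\frac x{\omega-x}-\frac x{\bar\omega'-x}\Big|^2d\rho>0.$$

So $\Lambda$ is continuous and injective on $\overline{\mathcal D}$. It is also proper, and real on $\partial\mathcal D$. Hence it maps $\overline{\mathcal D}$ homeomorphically onto the closed upper half-plane. The inverse $\omega(\lambda)$ is holomorphic inside, and $\omega\sim i\sqrt\lambda$ at infinity. Because $J(0)=1$, it is real analytic near $\lambda=0$, its only zero.

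For real $\lambda$, a root of $\Lambda=\lambda$ in the upper half-plane has $J=3$. It lies in $\overline{\mathcal D}$, because $J$ decreases strictly with $\operatorname{Im}\omega$. This gives the uniqueness used in (7), and shows that $\mathcal I$ is open.

Take $\lambda\in\mathcal I$, and put $P=|\omega|^2$ and $b=P/\lambda$. By (7), $\operatorname{Re}\omega=b+P\eta/2$ and $\operatorname{Im}\omega=P\Xi/2$. Comparing the coefficients of $1$ and $\bar\omega$ in $G(\omega)=1-2/\omega+\lambda/\omega^2$ gives

$$\int\frac{d\rho}{|x-\omega|^2}=\frac\eta b,\qquad\int\frac{x\,d\rho}{|x-\omega|^2}=\frac1b-1.\tag{19}$$

In particular $b>0$ and $\eta>0$. For $w=\xi+i\eta$ with $|\xi|<\Xi$, define $p\in\mathbb H^3$ by

$$i+p=bw+\frac i2P|w|^2+\frac12P|w|\sqrt{\Xi^2-\xi^2}\;\mathbf j .$$

Expanding the norms gives

$$|i+p-wx|^2=|w|^2|x-\omega|^2,\qquad\operatorname{Re}p=b\xi,\qquad|p|^2=1-2b\eta<1.$$

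With (19), the first of these identities turns the definition of $\zeta$ in (15), at $\epsilon=0$, into

$$\zeta=\frac{\bar w-\eta\,\overline{(i+p)}}{b|w|^2}=\frac{\xi-\eta\bar p}{b|w|^2}.$$

The other two give $1+p^2=2b(\xi p+\eta)$ and $(\xi-\eta\bar p)(\xi p+\eta)=|w|^2p$. Therefore $\zeta(1+p^2)=2p$, and **$p$ is a fixed point of $\Phi_0$**. The first expression for $\zeta$ also gives

$$[(i+p)\zeta]_{11}=1+\tfrac i2\lambda w.\tag{20}$$

The fixed point is unique, so (20) at $w=i\eta$ shows that $\eta$ determines $\lambda$. The chords $\{\xi+i\eta(\lambda):|\xi|<\Xi(\lambda)\}$ are thus disjoint and fill an open set $\Omega$. On $\Omega$, Eqs. (17), (18) and (20) yield

$$2\partial_w\mathcal U=\frac i2\lambda(\eta)+\frac1w-\frac i{w^2}.$$

Applying $\pi^{-1}\partial_{\bar w}$ gives $\nu=-(4\pi)^{-1}\partial_\eta\lambda\;d\xi\,d\eta$. Since $\nu$ is positive, $\lambda(\eta)$ is locally decreasing, and $\nu=\nu_\rho$ on $\Omega$.

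*Sum rules.–* It remains to exclude mass outside $\Omega$. Put $s_j=\int x^{-j}d\rho$ and $\psi=1/\omega-1/\lambda$. The function $\psi$ equals $(\eta-i\Xi)/2$ on $\mathcal I$, and is real on the rest of the axis. At infinity $\psi^2\sim-1/\lambda$. Near zero,

$$\psi=\frac1\lambda-\frac{1+s_1}2-\frac{(1+s_1)^2+2s_2}8\,\lambda+O(\lambda^2).$$

Cauchy's theorem on a large upper half-disc, indented at zero, gives

$$\begin{aligned}\int\operatorname{Im}w\,d\nu_\rho&=-\frac1\pi\int\operatorname{Im}\psi^2\,d\lambda=s_1,\\ \int\operatorname{Re}w^2\,d\nu_\rho&=\frac4{3\pi}\int\operatorname{Im}\psi^3\,d\lambda=\frac{(1+s_1)^2}2-s_2.\end{aligned}\tag{21}$$

As $\nu$ depends only on $\rho$, we may compute it with all the $x_a$ in the support of $\rho$. Then (10) gives $N^{-1}\sum\operatorname{Im}w_k\to s_1$. By (21), the set $\Omega$ already exhausts this sum. The measures $N^{-1}\sum\operatorname{Im}w_k\,\delta_{w_k}$ therefore converge weakly to $\operatorname{Im}w\,d\nu_\rho$. The $\operatorname{Im}w_k$ are bounded, so $N^{-1}\sum(\operatorname{Im}w_k)^2\to\int(\operatorname{Im}w)^2d\nu_\rho$.

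The coefficient of $z^2$ in the logarithm of (11) gives

$$\frac1N\sum_kw_k^2=m_2+\frac2N\operatorname{Tr}X^{-1}K'(0)+\frac1N\operatorname{Tr}\big[X^{-1}(i+K(0))\big]^2+o(1).$$

By Wick's theorem, the explicit terms have vanishing variance, and their mean tends to $\frac12+s_1+\frac12s_1^2-s_2$. This is the second value in (21).

Since $|w|^2=\operatorname{Re}w^2+2(\operatorname{Im}w)^2$, we conclude that $N^{-1}\sum|z_k|^{-2}\to\int|z|^{-2}d\nu_\rho<\infty$. Lower semicontinuity gives $\int|z|^{-2}d\nu\le\int|z|^{-2}d\nu_\rho$. As $\nu\ge\nu_\rho$, the two measures coincide. Theorem 1 is proved. ∎

*Optimal distribution.–* The density (2) is in equilibrium in the potential $V_{\rm eff}=x-\ln x+\mu/x$, and satisfies $\int\rho_*/x=s$ [3]. Multiply the force balance equation by $\rho_*(x)/(\omega-x)$ and integrate. Using $\int V_{\rm eff}'\,\rho_*=0$, we get

$$G^2-V_{\rm eff}'(\omega)\,G+\frac1\omega+\frac{\mu s}{\omega^2}=0.$$

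Substitute $\omega^2G=\lambda+\omega^2-2\omega$. The terms of degree three and four in $\omega$ cancel, leaving

$$[\lambda+2+\mu(1+s)]\,\omega^2-(3\lambda+2\mu)\,\omega+\lambda(\lambda+\mu)=0.\tag{22}$$

With (3), the discriminant of (22) equals $-4(\lambda-\lambda_0)(\lambda-\lambda_1)^2$, and

$$\lambda_0+\mu=\frac1{(\theta-1)^2},\qquad\lambda_0-\lambda_1=\frac{\Pi(\theta)}{2(\theta^2-1)^2}\ge0.\tag{23}$$

The condition $\omega\sim i\sqrt\lambda$ selects the root. Hence $\mathcal I=(\lambda_0,\infty)$, and

$$\eta=\frac1{\lambda+\mu},\qquad\Xi=\frac{2(\lambda-\lambda_1)\sqrt{\lambda-\lambda_0}}{\lambda(\lambda+\mu)}.\tag{24}$$

Thus $|d\lambda|=|d\eta|/\eta^2$ for every $s$. The hyperbolic area $d\xi\,d\eta/\eta^2$ keeps its form under $z=1/w$, which gives the density and the domain of Theorem 2.

Parametrise the edge by $\pm\sqrt{\lambda-\lambda_0}$. It is a regular curve when $\lambda_0>\lambda_1$, and it crosses the imaginary axis at $z=-i(\theta-1)^{-2}$. By (23), $\lambda_0=\lambda_1$ holds exactly at $s_c$. In that case $\Xi$ vanishes as $(\lambda-\lambda_0)^{3/2}$ while $\eta$ varies linearly, which is a cusp. Theorem 2 is proved. ∎

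Eqs. (22) and (24) also give the width along the edge:

$$\frac{\Gamma_W}\Gamma=1+\frac{\mu(1+s)}\lambda-\frac\mu{\lambda^2},\qquad\lambda\ge\lambda_0.\tag{25}$$

*Most probable values.–* At $s=1$ we have $\mu=0$, and the edge is the straight line $\Gamma=\Gamma_W$. We recover the known gap and the $\Gamma^{-2}$ law [7,8]. For every other $s\le s_c$, the edge approaches this line far from the observation energy.

*Large deviations for $s<1$.–* We now prove Theorem 3(a). Since $M\to\infty$ is taken first, we may use (1). Under (1), the empirical law of the $x_a$ obeys a large deviation principle at speed $N^2$ [22]. The good rate function is $\frac\beta2(\mathcal F-\min\mathcal F)$, where

$$\mathcal F[\rho]=\int(x-\ln x)\,d\rho-\iint\ln|x-x'|\,d\rho\,d\rho .$$

For $s<1$ we have $\mu>0$, so $V_{\rm eff}$ is convex and $\rho_*$ is its equilibrium measure. Hence $\rho_*$ is the unique minimiser of $\mathcal F$ on the closed set $\{\int d\rho/x\le s\}$.

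The usual lower bound confines the charges near the quantiles of a target density. Apply it to $\rho_*(\cdot\,;s')$ with $s'<s$, and let $s'\uparrow s$. This gives

$$\ln\mathbb P(\hat s\le s)\ge-\tfrac\beta2N^2\big(\mathcal F[\rho_*]-\min\mathcal F+o(1)\big).$$

Comparing with the upper bound, the conditioned empirical law tends to $\rho_*$. Also, $\sum\gamma_a$ has a Gamma law of shape $O(N^2)$. For large $C$, the event $N^{-1}\sum x_a>C$ is therefore negligible even after conditioning. The $x_a$ are independent of $y$ and $W$, so Theorem 1 applies. ∎

By (24), the cloud avoids the disc $\operatorname{Im}(1/z)>(\theta-1)^2$, which touches the real axis at the observation energy. On either side of this hole, the cloud enters the Weisskopf gap. Indeed (25) is maximal at $\lambda=2/(1+s)$, where

$$\Gamma_{\min}=\frac{\Gamma_W}{1+\mu(1+s)^2/4}<\Gamma_W.$$

An atypically *short* time-delay thus comes with of order $N$ atypically *long-lived* resonances. As $s\to0$, the gap at the observation energy grows as $4\Gamma_W/s^2$, while $\Gamma_{\min}\simeq4s^2\Gamma_W$.

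*Large deviations for $s>1$ – Cusp and ejected resonance.–* On the metastable branch $\mu<0$, and the cloud bulges towards the observation energy. Its tip becomes a cusp at $s_c$, where $\Gamma\approx0.345\,\Gamma_W$. These shapes arise when the proper times are conditioned to follow (2). Conditioning on $\hat s$ alone gives Theorem 3(b), which we now prove.

Order the charges so that $x_1\le x_2\le\cdots$, and put $\beta'=\beta/2$. Let $Z_j(\alpha)$ be the partition function of $j$ charges with weight $x^\alpha e^{-\beta'Nx}$. Selberg's formula [15] reads

$$Z_j(\alpha)=(\beta'N)^{-j(\alpha+1)-\beta'j(j-1)}\prod_{i=1}^j\frac{(\alpha+\beta'(i-1))!\,(\beta'i)!}{\beta'!}.$$

By Stirling's formula, $R_k=Z_{N-k}(\beta'N+\beta k)/Z_N(\beta'N)$ satisfies $|\ln R_k|\le CkN$ for $1\le k\le N/2$. For such $k$ and $0<t\le1$, we obtain

$$\mathbb P(x_k\le t)\le(Ct)^{k\beta'N},\qquad\mathbb P(\hat s\ge s)\ge\mathbb P\Big(x_1\le\frac1{Ns}\Big)\ge\Big(\frac cN\Big)^{\beta'N}.\tag{26}$$

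For the first bound, use $|x_a-x_b|\le x_b$ when $a\le k<b$, and integrate out the large charges to get the factor $R_k$. For the second, substitute $x_b=x_1+x_b'$, use $x_b\ge x_b'$, and integrate out the $x_b'$ to get $R_1$.

The conditioning thus has probability at least $e^{-CN\ln N}$. The empirical law still tends to MP, with bounded first moment, so Theorem 1 gives the undeformed cloud.

By (26), conditionally w.h.p., $x_2\ge N^{-3/5}$ and at most $\ln^2N$ charges lie below a small constant. Apart from $x_1$, these contribute $o(1)$ to $\hat s$. The remaining charges contribute $1+o(1)$. Hence

$$\frac1{Nx_1}=\hat s-1+o(1).\tag{27}$$

Now consider (11) on the disc $|z|\le N^{-2/3}$, where $\det(1-zy)\ne0$. By (12), w.h.p. $\|K(0)\|\le N^{o(1)}$ and

$$\|K(z)-K(0)\|\le2|z|\,\|K'(0)\|\le N^{-2/3+o(1)}.$$

The entry $K(0)_{11}$ has mean $m_1\to0$ and variance $O(1/N)$. The block of $X-z(i+\tilde K)$ with indices at least $2$ is invertible, and its inverse has norm at most $2N^{3/5}$. Uniformly on the disc, the Schur complement of this block is

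$$x_1-z\big[i+o(1)+O(N^{-2/3+3/5+o(1)})\big]=x_1-z\,[i+o(1)].$$

By (27), $x_1=O(1/N)$. Rouché's theorem therefore gives exactly one zero in the disc, at $z=-ix_1(1+o(1))$. With (5) and (27), this is $(\hat s-1)\mathcal E_k\to-2i$. Theorem 3 is proved. ∎

*Conclusion.–* Eq. (8) converts a distribution of proper time-delays into a distribution of resonances. It gives each branch of Ref. [3] a shape in the complex energy plane. The stable branch is a hole in an incompressible cloud, and the metastable branch is a bulge that ends in a cusp. In the frozen phase the cloud is undeformed, and one resonance of width $4/(\hat s-1)$ appears at the observation energy, which confirms the interpretation proposed there.

Three points are not settled here.

(*i*) Theorem 1 counts resonances up to $o(N)$, so it does not exclude isolated ones outside the cloud.

(*ii*) We have not treated the symplectic class, non-ideal contacts, or models other than (4).

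(*iii*) The local statistics of the resonances near the cusp lie beyond our macroscopic analysis.
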